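# Minimax Error Bounds for Deterministic Learning of a Threshold Preference with Deviations and Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*— Young and Zhang bound the number of errors made in learning a threshold preference over $M$ sections by $(M+1)\Delta+M$, where $\Delta$ is the number of deviations. General expert algorithms give $2\Delta+O(\sqrt{\Delta\ln M}+\ln M)$. We show that these bounds are not optimal for thresholds. For deterministic algorithms we determine the optimal excess over $2\Delta$ up to a constant factor, for all $M\ge3$ and all $\Delta$. The excess is $(1+o(1))\sqrt{2\Delta\ln(M^2/\Delta)}$ when $\ln M\ll\Delta\ll M^2$, and it is exactly $\lfloor (M-1)/2\rfloor$ when $\Delta\ge M^2/8$. We also determine its order when the threshold changes a known number of times at unknown moments.**

## I. Introduction

A robot that meets a person in a hallway has to predict on which side the person will pass. Young and Zhang [1] model this by dividing the hallway into $M$ sections. The person prefers one side up to an unknown threshold section and the other side beyond it, and departs from this preference $\Delta$ times. Proposition 4.1 of [1] bounds the errors of their expanded dual expert algorithm (EDEA) by $(M+1)\Delta+M$. Later work studies related algorithms as Markov chains under random inputs [2].

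Better worst-case bounds follow by treating the $K=M-1$ thresholds as experts. Weighted majority [3] applies directly. The binomial weights algorithm [4] improves on it and makes at most

$$\max\Big\{q:\ 2^q\le K\sum_{j\le\Delta}\binom qj\Big\}\tag{1}$$

errors. This is $2\Delta+(2+o(1))\sqrt{\Delta\ln K}$ when $K\to\infty$ and $\Delta\gg\ln K$. Improving on Auer and Long [5], Filmus et al. [6] proved the bound $2\Delta+O(\sqrt{\Delta d}+d)$ for every class of Littlestone dimension $d$. Here $d=\lfloor\log_2K\rfloor$. The general deterministic lower bound is $2\Delta+d$ [3], which leaves the size of the second term open.

The threshold may also drift. Suppose there are $S$ periods with a fixed threshold in each, and $x=\Delta/S$ deviations per period on average. General tracking methods [3], [7] pay for identifying both the new threshold and the time of the change. For large $x$ and $S$, their bounds exceed $2\Delta$ by order $S\sqrt{x\ln(Kx)}$.

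This paper improves these bounds for thresholds and proves matching lower bounds. Let $E^*$ be the optimal deterministic error bound without drift. Define

$$H(x)=\ln\Big(e+\frac K{\sqrt{x+1}}\Big),\qquad \rho(x)=\min\Big\{K,\ H(x)+\sqrt{xH(x)}\Big\}.$$

Theorems 6.1 and 6.2 give the following.

- For all $K\ge2$ and $\Delta\ge0$, we have $E^*=2\Delta+\Theta(\rho(\Delta))$. This order is attained without knowing $\Delta$.
- If $K\to\infty$ and $\Delta=o(K^2)$ is known, we determine $E^*-2\Delta$ up to a factor $1+o(1)$. For $\Delta=K^a$ with fixed $0<a<2$, it is asymptotically $\sqrt{1-a/2}$ times the excess in (1).
- If $\Delta\ge\binom{\lfloor K/2\rfloor-1}{2}$, then $E^*=2\Delta+\lfloor K/2\rfloor$.
- With $S$ periods and known $x=\Delta/S$, the optimal excess is $\Theta(S\rho(x))$. We find its leading constant when $\ln K\ll x\ll K^2$.

Section II gives the model. Sections III and IV present algorithms for fixed and drifting thresholds. Section V proves the lower bounds, Section VI derives the main theorems, and Section VII concludes.

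## II. Background

Let $M\ge3$ and $K=M-1$. Threshold $i\in\{1,\dots,K\}$ prefers output 1 in sections $n\le i$ and output 2 in sections $n>i$. In each iteration the algorithm sees a section $n\in\{1,\dots,M\}$, makes a selection, and then sees the output. An *error* is a selection that differs from the output. A *deviation* is an output that differs from the preference of the true threshold $m$. Sections and outputs are otherwise arbitrary.

Let $E^*(K,\Delta)$ be the least number of errors that a deterministic algorithm can guarantee on all sequences with at most $\Delta$ deviations. Define $E_S^*(K,\Delta)$ in the same way for sequences made of at most $S$ consecutive periods, each with its own true threshold. The algorithm may know $K$, $\Delta$ and $S$.

The EDEA breaks ties at random, but its bound is stated for every outcome of the tie breaks. Thus $E^*$ is the right benchmark for it. We do not study expected error counts.

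All constants in $O$, $\Omega$ and $\Theta$ are absolute. We will use the elementary facts

$$H(x)\ge1,\qquad -\frac1{2(x+1)}\le H'(x)\le0.\tag{2}$$

One simple method is the *step rule*, a one-dimensional perceptron of the kind used in stochastic point location [8]. It follows a current threshold $c$, initially $\lceil K/2\rceil$. After an error it moves $c$ one step toward the thresholds that agreed with the output, if there are any. Its analysis is standard.

*Claim 2.1:* The step rule makes at most $2\Delta+\lfloor K/2\rfloor$ errors. With $S$ periods it makes at most $2\Delta+SK$ errors.

*Proof:* An error without a deviation lowers $|c-m|$ by one, and an error with a deviation raises it by at most one. This distance is at most $\lfloor K/2\rfloor$ initially and less than $K$ at the start of any period. ■

## III. Anchored Majority Algorithm

The anchored majority algorithm (AMA) is weighted majority [3] with extra initial weight on the two outermost thresholds. It has a parameter $\eta\in(0,1)$, and we write $\beta=(1-\eta)/(1+\eta)$.

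**Algorithm 1** Anchored Majority Algorithm

1. Set $w_1=w_K=1$, and $w_i=1-\beta$ for $1<i<K$.
2. In section $n$, select 1 if $\sum_{i\ge n}w_i\ge\sum_{i<n}w_i$, and select 2 otherwise.
3. **If** Error, multiply by $\beta$ the weight of every threshold that preferred the selection.
4. Return to line 2.

### A. Performance Analysis

The usual analysis bounds the total weight from below by the weight of the true threshold. We show that the total is always much larger than any interior weight when $\eta$ is small.

Let $d_i$ count the times $w_i$ has been multiplied by $\beta$. Put $L_i=\sum_{j<i}w_j$, $R_i=\sum_{j>i}w_j$ and $W=\sum_jw_j$.

*Claim 3.1:* At all times,

$$L_i\ge\beta^{d_i+1}\quad(i>1),\qquad R_i\ge\beta^{d_i+1}\quad(i<K).\tag{3}$$

Moreover, $W\ge(1+\beta)\beta^{d_i}$ for every $i$.

*Proof:* The weight $w_i$ equals $\beta^{d_i}$ at the two ends and $(1-\beta)\beta^{d_i}$ elsewhere. So (3) implies

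$$L_i+w_i\ge\beta^{d_i},\qquad R_i+w_i\ge\beta^{d_i}\qquad\text{for every }i.\tag{4}$$

Adding an inequality of (3) to the inequality of (4) for the opposite side gives the bound on $W$.

We prove (3) by induction. It holds initially because $w_1=w_K=1$. Consider an error in section $n$. By symmetry, suppose that the thresholds $i\ge n$ are penalized. Before the update, their total weight $Q$ is at least the total weight $P$ of the others.

For $i\ge n$, the count $d_i$ rises by one, while $L_i$ and $R_i$ keep at least a fraction $\beta$ of their values. So (3) is preserved.

For $i<n$, both $d_i$ and $L_i$ are unchanged. By (4), the new value of $R_i$ is at least

$$\beta Q\ge\beta P\ge\beta(L_i+w_i)\ge\beta^{d_i+1}.\qquad■$$

*Proposition 3.2:* If the AMA makes $E$ errors on a sequence with at most $\Delta$ deviations, then

$$(1+\eta)^{E-\Delta}(1-\eta)^\Delta\le1+(K-1)\eta.\tag{5}$$

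*Proof:* The initial total weight is $2+(K-2)(1-\beta)=(1+\beta)(1+(K-1)\eta)$. Each error multiplies the total by at most $(1+\beta)/2=1/(1+\eta)$. Since $d_m\le\Delta$, Claim 3.1 shows that the final total is at least $(1+\beta)\beta^\Delta$. Combining these facts gives (5). ■

The classical bound [3] is (5) with $K$ on the right. Thus $K$ thresholds cost no more than $1+(K-1)\eta$ experts cost in that bound.

For $x\ge0$, set $\eta(x)=\min\{1/2,\sqrt{H(x)/(x+1)}\}$. With $\eta=\eta(x)$ and $H=H(x)$, we have

$$\eta x\le\sqrt{xH},\qquad \frac H\eta\le2H+\sqrt{xH},\qquad \ln(1+K\eta)\le H+\tfrac12\ln H.\tag{6}$$

The last inequality follows from $1+K\eta\le\sqrt H\,e^H$.

*Claim 3.3:* If $\Delta\le x$, the AMA with $\eta=\eta(x)$ makes at most $2\Delta+8\big(H(x)+\sqrt{xH(x)}\big)$ errors.

*Proof:* By (5), $(E-2\Delta)\ln(1+\eta)\le\ln(1+K\eta)-\Delta\ln(1-\eta^2)$. For $\eta\le1/2$ we have $\ln(1+\eta)\ge3\eta/4$ and $-\ln(1-\eta^2)\le4\eta^2/3$. Hence

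$$E-2\Delta\le2\eta x+\frac2\eta\ln(1+K\eta).$$

Now apply (6). ■

Restarts remove the need to know $\Delta$. Let $x_j=4^j\lceil H(0)\rceil$, and run stages $j=0,1,\dots$ as follows.

- If $x_j<K^2$, run a fresh AMA with parameter $\eta(x_j)$. End the stage as soon as every threshold has disagreed with at least $x_j$ outputs of the stage.
- If $x_j\ge K^2$, run the step rule forever.

*Proposition 3.4:* For every $\Delta$, the staged algorithm makes at most $2\Delta+O(\rho(\Delta))$ errors.

*Proof:* Let $\delta_j$ be the least number of disagreements of any threshold in stage $j$. Then $\sum_j\delta_j\le\Delta$. Put $y_j=\sqrt{x_jH(x_j)}$.

In an AMA stage, $\delta_j\le x_j$ and $H(x_j)\le x_j$. In a step rule stage, $K\le y_j$. By Claims 3.3 and 2.1, stage $j$ therefore has at most $2\delta_j+16y_j$ errors.

By (2), $H(x_j)\le H(x_{j+1})+\ln2\le(1+\ln2)H(x_{j+1})$. Hence $\frac32y_j\le y_{j+1}\le2y_j$. If $J$ is the last stage reached, there are at most $2\Delta+48y_J$ errors in total.

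If $J=0$, then $y_0\le2H(0)$. Also $H(0)\le K$, and (2) gives $H(0)\le H(\Delta)+\sqrt\Delta$. So $y_0\le2\rho(\Delta)$.

If $J\ge1$, then $x_{J-1}\le\min\{\Delta,K^2\}$. By (2), the function $xH(x)$ is increasing. Thus

$$y_J\le2y_{J-1}\le2\min\Big\{\sqrt{\Delta H(\Delta)},\ K\sqrt{H(K^2)}\Big\}\le3\rho(\Delta).\qquad■$$

### B. Consistency Analysis

The AMA changes its rule only after an error. So Proposition 3.2 also bounds the number of switches in the selection at any fixed section. A margin gives further protection.

*Claim 3.5:* Suppose the weight for the current selection in a section exceeds $\beta^{-j}$ times the weight against it. Then that selection survives the next $j$ errors.

*Proof:* Each error multiplies each of the two totals by a factor in $[\beta,1]$. ■

Unlike the EDEA, the AMA does not enlarge this margin after correct selections.

## IV. Elastic Threshold Algorithm

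The AMA can be slow to recover a threshold whose weight has become very small. The elastic threshold algorithm (ETA) has a guarantee on every window of time.

It keeps a *ruler* made of $K$ consecutive closed intervals, called cells, with lengths $\ell_1,\dots,\ell_K$. It also keeps a pointer $p$ on the ruler. An error moves the pointer and stretches the cells just ahead of it. All cells then shrink slightly toward their initial length. This last step is in the spirit of fixed share [7] and of the discounting in [9].

The parameters are $\lambda\in(0,1/2]$ and $\omega\ge4$. Put $\alpha=\lambda^2/\omega$ and $\ell_0=2/(1+\lambda K)$, and write $u_+=\max\{u,0\}$.

**Algorithm 2** Elastic Threshold Algorithm

1. Set every $\ell_i=\ell_0$ and put $p$ at the midpoint of the ruler.
2. Let $c$ be the least index whose cell contains $p$. Select the preference of threshold $c$.
3. **If** Correct, return to line 2. Otherwise set $\sigma=1$ if the output was 1, and $\sigma=-1$ if it was 2.
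4. For each $i$, let $z_i$ be the distance from $p$ to the center of cell $i$.
5. For each $i$ with $\sigma(i-c)>0$, multiply $\ell_i$ by $e^{2\lambda(1-z_i)_+}$. Keep $p$ and the midpoint of the ruler fixed.
6. Replace $p$ by the point of the ruler nearest to $p+\sigma$.
7. Replace every $\ell_i$ by $(\ell_i+\alpha\ell_0)/(1+\alpha)$, keeping $p$ at the same relative position in its cell.
8. Return to line 2.

### A. Performance Analysis

Let $s=\lambda(1+\lambda)$.

*Claim 4.1:* The lengths always satisfy $\ell_0\le\ell_i\le2$. Line 5 adds at most $s$ to the length of the ruler. Between iterations, the ruler has length at most $K\ell_0+s/\alpha$.

*Proof:* A cell changed in line 5 lies entirely on one side of $p$, so $z_i\ge\ell_i/2$. Its new length is therefore at most $\ell_ie^{\lambda(2-\ell_i)}$. This expression increases on $[0,2]$ and equals 2 at $\ell_i=2$. Line 5 shortens no cell, and line 7 takes a convex combination with $\ell_0$. This proves the first statement.

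The function $\psi(z)=e^{2\lambda(1-z)_+}-1$ is convex. By Jensen's inequality, the increase $\ell_i\psi(z_i)$ is at most the integral of $\psi$ over the distances covered by cell $i$. The changed cells have disjoint interiors and lie on the same side of $p$. Since $\lambda\le1/2$, the total increase is at most

$$\int_0^1\psi(z)\,dz=\frac{e^{2\lambda}-1-2\lambda}{2\lambda}\le s.$$

Finally, suppose the length of the ruler exceeds $K\ell_0$ by at most $s/\alpha$ before an error. After line 7 it does so by at most $(s/\alpha+s)/(1+\alpha)=s/\alpha$. ■

*Proposition 4.2:* Consider any window of consecutive iterations in which some threshold $m$ disagrees with at most $\Delta$ outputs. The number $E$ of ETA errors in that window satisfies $E-2\Delta\le\theta E+B$, where

$$\theta=\frac{\lambda(1+\lambda)}2+\frac\lambda\omega,\qquad B=\frac{\ln(1+\lambda K)+2+2\omega}\lambda.$$

*Proof:* Let $z_m$ be the current distance from $p$ to the center of cell $m$, and put

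$$\Phi=z_m+\frac1\lambda\ln\frac2{\ell_m}.$$

We have $K\ell_0\le2/\lambda$ and $s/\alpha\le2\omega/\lambda$. So Claim 4.1 gives $0\le\Phi\le B$ between iterations. Correct selections leave $\Phi$ unchanged.

For an error, first account for the change of $\ell_m$ in line 5 and the move to $p+\sigma$, holding the center of cell $m$ fixed. If $m$ agrees with the output, then $\sigma(m-c)>0$, and $\Phi$ changes by

$$|z_m-1|-z_m-2(1-z_m)_+=-1.$$

If $m$ disagrees, the distance rises by at most one and $\ell_m$ does not fall. So $\Phi$ rises by at most one.

Relative to the midpoint of the ruler, the center of cell $m$ is at $\frac12\big(\sum_{i<m}\ell_i-\sum_{i>m}\ell_i\big)$. Line 5 thus moves it by at most $s/2$. Returning the pointer to the ruler in line 6 cannot increase its distance from this center.

Line 7 lengthens no cell, so it cannot increase $z_m$. It raises the logarithmic term by at most $\ln(1+\alpha)/\lambda\le\lambda/\omega$.

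Summing over the window gives $-B\le-E+2\Delta+\theta E$. ■

### B. Adaptiveness Analysis

Proposition 4.2 makes no assumption on what happened before the window. It can therefore be applied to each period separately.

*Proposition 4.3:* Let $x=\Delta/S$, $H=H(x)$, $\lambda=\eta(x)$ and $\omega=4\sqrt H$. On every sequence with at most $S$ periods and at most $\Delta$ deviations, the number $E$ of ETA errors satisfies

$$E-2\Delta\le2S\big(H+\sqrt{xH}\big)\big(1+O(\lambda+H^{-1/2})\big).$$

*Proof:* Summing Proposition 4.2 over the periods gives $(1-\theta)(E-2\Delta)\le S(2\theta x+B)$. Here $2\theta=\lambda(1+\lambda+\frac12H^{-1/2})$, so $\theta\le\lambda\le1/2$. By (6), $B\le(H/\lambda)(1+O(H^{-1/2}))$ and $\lambda x+H/\lambda\le2(H+\sqrt{xH})$. The result follows. ■

## V. Lower Bounds

In this section an adversary chooses $q$ sections, one at a time, and always gives the output opposite to the selection. If some threshold ends with at most $\Delta$ disagreements, then $E^*(K,\Delta)\ge q$. This is the pathological liar game [10] restricted to comparison questions.

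### A. Few Deviations

We split a binomial potential with a comparison, as in Rivest et al. [11]. We then add up the rounding losses, as Cooper and Ellis [12] do for unrestricted questions. The additional ingredient is a signed final potential with sum zero, which makes these losses summable.

*Proposition 5.1:* If $q\ge2\Delta$ and $K\binom q\Delta\ge43\cdot2^q$, then $E^*(K,\Delta)\ge q$.

*Proof:* For integers $y\ge0$, let $b_y=\binom q{\Delta-y}/\binom q\Delta$, which is zero for $y>\Delta$. For $y\le\Delta$, the ratios

$$\frac{b_{y+1}}{b_y}=\frac{\Delta-y}{q-\Delta+y+1}$$

are below one and decreasing. Let $a\ge1$ be the least integer with $b_a\le1/2$. Then $b_{a-1}>1/2$ and $b_{2a}\le b_a^2\le1/4$.

Put $\gamma=1-1/(2a)$. Define $u_0(y)=(y+1)\gamma^y-y\gamma^{y-1}$ for $y\ge0$, and $u_0(y)=0$ for $y<0$. For $t\ge0$, let

$$u_{t+1}(y)=\frac{u_t(y)+u_t(y-1)}2,\qquad g_t(y)=u_t(y)-u_t(y-1).$$

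Let $y_i$ be $\Delta$ minus the number of disagreements of threshold $i$ so far. With $t$ iterations remaining, the potential is $U=\sum_iu_t(y_i)$. It suffices to make $U$ positive at the end, since then some $y_i\ge0$.

We first bound the initial potential. It equals

$$Ku_q(\Delta)=K2^{-q}\binom q\Delta\sum_{y\ge0}(y+1)\gamma^y(b_y-b_{y+1}).$$

All terms are nonnegative. The sequence $(y+1)\gamma^y$ is nondecreasing up to $y=2a-1$. So for $a-1\le y\le2a-1$ it is at least $a\gamma^{a-1}\ge a/2$. Over this range the differences $b_y-b_{y+1}$ add up to at least $1/4$. The initial potential is thus at least $43a/8$.

Next suppose that $t+1$ iterations remain. Showing section $n$ changes $U$ by $\pm G_n/2$, where

$$G_n=\sum_{i<n}g_t(y_i)-\sum_{i\ge n}g_t(y_i).$$

We have $G_1=-G_M$ and $|G_{n+1}-G_n|\le2\|g_t\|_\infty$. Hence some $n$ has $|G_n|\le\|g_t\|_\infty$, and the adversary shows that section.

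It remains to sum the losses. The generating function of $g_t$ is

$$\sum_yg_t(y)z^y=\frac{(1-z)^2}{(1-\gamma z)^2}\Big(\frac{1+z}2\Big)^t.$$

Each coefficient is bounded by the mean modulus of this function on the unit circle. For $0<|\varphi|\le\pi$,

$$\sum_{t\ge0}4\sin^2(\varphi/2)\cos^t(\varphi/2)=4\big(1+\cos(\varphi/2)\big)\le8.$$

By Parseval's identity, the total loss is therefore at most

$$\frac12\sum_{t\ge0}\|g_t\|_\infty\le\frac4{2\pi}\int_{-\pi}^{\pi}\frac{d\varphi}{|1-\gamma e^{\mathrm i\varphi}|^2}=\frac4{1-\gamma^2}\le\frac{16a}3.$$

Since $16/3<43/8$, the final potential is positive. ■

### B. Many Deviations

Bárány [13] studied balancing games with finitely many vectors and unlimited time. The limiting value for $\Delta\to\infty$ is a question of that type. The next argument is quantitative, and shows that about $K^2/8$ deviations suffice to reach the limit.

*Proposition 5.2:* Let $r$ be an integer with $1\le r\le K/2$. If $\Delta\ge\binom{r-1}2$, then $E^*(K,\Delta)\ge2\Delta+r$.

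*Proof:* Let $q=2\Delta+r$, so that $q>(r-1)^2$. Let $D_i$ be the number of agreements of threshold $i$ minus its number of disagreements.

The adversary runs a walk on $\{1,\dots,2r-1\}$, starting at $r$. At position $k$ it shows section $k+1$. It then moves to $k+1$ if the output is 1, and to $k-1$ otherwise.

Fix a position $j$. A step from $j$ leaves $D_j+D_{j+1}$ unchanged. Any other step adds 2 to this sum if it is toward $j$, and subtracts 2 if it is away from $j$. So, with $k$ the current position, $D_j+D_{j+1}+2|k-j|$ rises by 2 at each departure from $j$ and is otherwise constant. Counting the start as a visit to $r$, on the $v$th visit to $j$ we have

$$D_j+D_{j+1}=2\big(|j-r|+v-1\big).$$

Stop the walk at the first visit with $|j-r|+v\ge r$. A visit to either endpoint stops it, so it stays in range. There are at most $r-1-|j-r|$ departures from each $j$. The walk therefore takes at most $(r-1)^2<q$ steps.

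At the stopping position $j$ we have $D_j+D_{j+1}\ge2r-2$. Show section $j+1$ in all remaining iterations, which preserves this sum. One of the two thresholds ends with $D_i\ge r-1$. Since $D_i\equiv q\equiv r\pmod2$, in fact $D_i\ge r$. That threshold has $(q-D_i)/2\le\Delta$ disagreements. ■

## VI. Optimal Error Bounds

### A. Fixed Threshold

For fixed $\Delta$ and real $r\ge0$, define

$$I(r)=\sup_{0\le\eta<1}\big[(\Delta+r)\ln(1+\eta)+\Delta\ln(1-\eta)\big].$$

The function $I$ is convex, and $I(0)=0$. For $r>0$ the supremum occurs at $\eta=r/(2\Delta+r)$, as a limit if $\Delta=0$. We also have

$$\frac{r^2}{2(2\Delta+r)}\le I(r)\le\min\Big\{r,\frac{r^2}{4\Delta}\Big\}.\tag{7}$$

The left side is Pinsker's inequality. The right side holds because the bracket is at most $r\eta-\Delta\eta^2$.

Write $H=H(\Delta)$, and let $r_*$ be the unique solution of $I(r_*)=H$. By (7),

$$\max\{H,\,2\sqrt{\Delta H}\}\le r_*\le2H+2\sqrt{\Delta H}.\tag{8}$$

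**Theorem 6.1:** For all integers $K\ge2$ and $\Delta\ge0$, the following hold.

(a) The optimal deterministic error bound satisfies

$$\Big(1-\frac6H\Big)r_*\le E^*(K,\Delta)-2\Delta\le\Big(1+\frac{\ln(4H)}{2H}\Big)r_*.$$

In particular, if $\Delta/\ln K\to\infty$ and $\Delta/K^2\to0$, then

$$E^*(K,\Delta)=2\Delta+(1+o(1))\sqrt{2\Delta\ln(K^2/\Delta)}.$$

(b) If $\Delta\ge\binom{\lfloor K/2\rfloor-1}2$, then $E^*(K,\Delta)=2\Delta+\lfloor K/2\rfloor$.

(c) In all cases, $E^*(K,\Delta)=2\Delta+\Theta(\rho(\Delta))$. A single algorithm that does not know $\Delta$ attains this order.

*Proof:* (a) Let $r=E^*(K,\Delta)-2\Delta$. It is finite by Claim 2.1 and at least one by Proposition 5.2. Write $I=I(r)$.

For every $\eta$, the AMA makes at least $E^*(K,\Delta)$ errors on some admissible sequence. Apply (5) at $\eta=r/(2\Delta+r)$, taking a limit if $\Delta=0$. This gives $e^I\le1+K\eta$. By (7), $\eta\le\sqrt{2I/(\Delta+1)}$.

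If $I\ge1$, it follows that $e^I\le e^H\sqrt{2I}$. Since $\ln(2I)\le I$, we get $I\le2H$, and then

$$I\le H+\tfrac12\ln(4H).$$

This also holds if $I<1$. Convexity gives $I(tr_*)\ge tH$ for $t\ge1$, which proves the upper bound.

For the lower bound we may assume $H>6$. Let $r'=\lfloor(1-5/H)r_*\rfloor$ and $q=2\Delta+r'$. Since $r_*\ge H$, we have $r'\ge(1-6/H)r_*>0$. Convexity gives $I(r')\le H-5$.

For $0<\Delta<q$ we use the standard estimate [14, Ch. 10, Lemma 7]

$$\binom q\Delta\ge\frac{2^{qh_2(\Delta/q)}}{\sqrt{8\Delta(1-\Delta/q)}},$$

where $h_2$ is the binary entropy. It implies $2^q/\binom q\Delta\le\sqrt{8(\Delta+1)}\,e^{I(r')}$, and this inequality is immediate for $\Delta=0$. Since $43\sqrt8\,e^{-5}<0.9$,

$$\frac{43\cdot2^q}{\binom q\Delta}\le0.9\,e^H\sqrt{\Delta+1}\le(e^H-e)\sqrt{\Delta+1}=K.$$

Proposition 5.1 now gives $E^*(K,\Delta)\ge q$.

In the stated limit, $H\to\infty$, $H/\Delta\to0$ and $H=\frac12\ln(K^2/\Delta)+o(1)$. The asymptotic formula follows from (8).

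(b) Combine Claim 2.1 with Proposition 5.2 for $r=\lfloor K/2\rfloor$.

(c) Proposition 3.4 gives the upper bound and the algorithm. If $H\ge12$, the lower bound follows from (a) and (8). If $H<12$, then $K<e^{12}\sqrt{\Delta+1}$. In that case apply Proposition 5.2 with $r=\min\{\lfloor K/2\rfloor,\lfloor\sqrt{\Delta+1}\rfloor\}=\Omega(K)$. ■

For the ten sections used in [1], part (b) gives the exact optimum $2\Delta+4$ for every $\Delta\ge3$. Proposition 4.1 of [1] gives $11\Delta+10$.

### B. Drifting Threshold

**Theorem 6.2:** Let $K\ge2$, $\Delta\ge0$ and $S\ge1$ be integers, and let $x=\Delta/S$. Then

$$E_S^*(K,\Delta)=2\Delta+\Theta(S\rho(x)).$$

If $x/\ln K\to\infty$ and $x/K^2\to0$, then, uniformly in $S$,

$$E_S^*(K,\Delta)=2\Delta+(1+o(1))\,S\sqrt{2x\ln(K^2/x)}.$$

*Proof:* For the upper bounds, use the better of Claim 2.1 and Proposition 4.3. In the stated limit we have $H(x)\to\infty$, $H(x)/x\to0$ and $\eta(x)\to0$. The excess in Proposition 4.3 is then at most $(2+o(1))S\sqrt{xH(x)}$.

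For the lower bounds, write $\Delta=\sum_{j=1}^S\Delta_j$ with each $\Delta_j\in\{\lfloor x\rfloor,\lceil x\rceil\}$. After any history, a deterministic algorithm continues as a deterministic algorithm. The adversary can therefore force $E^*(K,\Delta_j)$ errors in period $j$, and so

$$E_S^*(K,\Delta)\ge\sum_{j=1}^SE^*(K,\Delta_j).$$

Since $|\Delta_j-x|<1$, (2) gives $\rho(\Delta_j)=\Theta(\rho(x))$. In the stated limit we also have $\Delta_j/x\to1$. Both lower bounds follow from Theorem 6.1. ■

The lower bound holds even for an algorithm that is told when the periods begin. In the stated limit, that information does not change the leading term of the excess.

## VII. Conclusions

For deterministic learning of a threshold, the factor $\ln K$ in the general expert bounds can be replaced by $\ln(e+K/\sqrt{\Delta+1})$, and the excess over $2\Delta$ stops growing at $\lfloor K/2\rfloor$. The resulting order is optimal for all parameters. The same order per period is optimal under drift.

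Two constants are not determined here. One is the leading constant of the excess when $\Delta$ is of order $K^2$ but below the range of Theorem 6.1(b). The other is the best leading constant when $\Delta$ is unknown. The results are worst-case guarantees, and the algorithms have not been tested on a robot.
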